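\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{pf}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Finding All Dominant Poles with Fixed Right-Hand Sides: a Square-Root Law for Well-Conditioned Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how many shifted linear systems, with right-hand sides $b$ and $c$, must be solved so that no dominant pole of $c^T(A-sI)^{-1}b$ in a given window is missed. Arithmetic is exact, and $A$ is diagonalizable with eigenvector condition number at most $\kappa$. Let $K$ bound the ratio of the total modal energy of $b$ and $c$ to the dominance threshold, and let $Q$ be the ratio of the size of the window to the least damping to be resolved. We give a randomized method whose expected number of solves is $K+\sqrt{KQ}$, up to a power of $\kappa$ and logarithmic factors, independently of the order of $A$ and of the gaps between its eigenvalues. For each fixed $\kappa>1$, large order and small tolerance, we prove that this is optimal up to logarithmic factors among all rational Krylov methods started from $b$ and $c$, even for stable systems. If unstable systems are allowed and the tolerance is small, a deterministic method with these right-hand sides needs as many shifts as the order of $A$ in the worst case.
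\end{abstract}

\section{Introduction}

Small-signal studies of a power system work with a linearized model, whose sparse Jacobian determines a state matrix $A$ of large order $n$. Given an input vector $b$, an output vector $c$ and a shift $s$, one sparse factorization provides both
\begin{equation}\label{probe}
x(s)=(A-sI)^{-1}b \quad\mbox{and}\quad y(s)=(A^T-sI)^{-1}c .
\end{equation}
We call this operation a \emph{probe} at $s$. Among the many poles of $h(s)=c^Tx(s)$, one wants the dominant ones, whose residue is large in comparison with their damping. One would like to find them with few probes, and to know that none has been missed.

The Dominant Pole Algorithm (DPA) \cite{dpa} and the Dominant Pole Spectrum Eigensolver (DPSE) \cite{dpse} are built from probes. Bezerra proved that DPSE and its diagonal variant DDPSE converge locally quadratically, and he observed on a model of the Brazilian system that they do reach dominant poles \cite{b08,b16}. These local theorems apply to weak poles as well as to dominant ones. Rommes and Sleijpen \cite{rs} showed, for symmetric matrices, that a larger residue gives DPA a larger guaranteed neighborhood of convergence. Subspace methods \cite{rm,mengi} are more reliable in practice, and Mengi \cite{mengi} proved that his converges at least quadratically, which is again a local statement. Methods based on contour integrals \cite{rim} or on rational approximation of the resolvent \cite{sn} search a whole region, but they aim at all the eigenvalues in it. We know of no earlier method that is proved to find all dominant poles with a number of probes independent of $n$, and of no lower bound for this task.

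Here we obtain both, in exact arithmetic, for diagonalizable matrices with eigenvector condition number at most $\kappa$. The task is to return a list of approximate eigenvalues that includes every dominant pole in a square window. Two parameters, defined in \S 2, govern the cost. The first, $K$, bounds the total modal energy of $b$ and $c$ divided by the dominance threshold; there are at most $K$ dominant poles. The second, $Q$, is the size of the window divided by the least damping to be resolved; a frequency sweep at that resolution has about $Q$ points. For fixed $\kappa>1$, large $n$ and small tolerance, we prove that
$$K+\sqrt{KQ}$$
probes are sufficient and necessary for a randomized method, up to logarithms of $K$, $Q$ and the relative tolerance.

In \S 2 we give a method that is correct with probability one, and whose expected cost depends on $n$ only through $\log n$. In \S 3 we remove $n$ altogether, at the price of a small probability of missing a pole and a higher power of $\kappa$. Neither method needs initial shifts, spectral gaps, symmetry or stability. In \S 4 we prove the matching lower bound, which holds for stable systems and for every two-sided rational Krylov method started from $b$ and $c$. We also show there that, without a stability assumption, deterministic shifts require $n$ probes at small tolerances, even when $K=2$ and $Q=1$.

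Several ingredients have known antecedents. Subdividing squares and excluding some of them goes back to Weyl \cite{weyl} and is used for eigenvalues in \cite{rim}. Pruning a tree by energy is how large Fourier coefficients are found in \cite{km}. Random shifts, and the comparison of $\|f(A)b\|$ with a positive measure on the spectrum, are used in \cite{bgs}. Resisting oracles and rotation-invariant random instances are standard tools for lower bounds \cite{ny,ser}. What we add is the count that produces the square root, an estimator that does not depend on the dimension, and the systems that hide a dominant pole from exact probes.

\section{RDPS}

Let $A\in\C^{n\times n}$ be diagonalizable, with distinct eigenvalues $\lambda_k$ and spectral projectors $P_k$, and let $b,c\in\C^n$. Then
$$h(s)=\sum_k\frac{R_k}{\lambda_k-s},\qquad R_k=c^TP_kb=(P_k^Tc)^T(P_kb).$$
Fix a threshold $\tau>0$ and numbers $0<\delta\le\eta\le\Omega$, which are the tolerance, the least damping to be resolved and the size of the window. Put
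$${\cal W}=\{z:|\re z|\le\Omega,\ |\im z|\le\Omega\},\qquad \rho(z)=\max\{|\re z|,\eta\},\qquad Q=\Omega/\eta .$$
Norms are Euclidean, and $C$ denotes an absolute constant that may change from line to line.

\begin{defn}
The dominance of $\lambda_k$ is $m_k=|R_k|/\rho(\lambda_k)$. The pole $\lambda_k$ is \emph{dominant} if $\lambda_k\in{\cal W}$ and $m_k\ge\tau$. A finite list of complex numbers is \emph{correct} if every dominant pole is within $\delta$ of a point of the list, and every point of the list is within $\delta$ of an eigenvalue.
\end{defn}

When $|\re\lambda_k|\ge\eta$, this $m_k$ is the measure used in \cite{b16}. Define the total modal energy
$$\mu=\sum_k\frac{\|P_kb\|^2+\|P_k^Tc\|^2}{2\rho(\lambda_k)}\ \ge\ \sum_k m_k .$$
Equality holds if $A$ is normal and $c=\bar b$.

\begin{defn}
For $\kappa,K\ge1$, the class ${\cal S}(\kappa,K)$ consists of the systems $(A,b,c)$ such that $\mu\le K\tau$ and $A$ has an eigenvector matrix $V$ with $\|V\|\,\|V^{-1}\|\le\kappa$.

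A \emph{method} is given $b$, $c$ and the parameters $\tau,\delta,\eta,\Omega,\kappa,K$. It learns about $A$ only through probes (\ref{probe}), at shifts that it may choose adaptively and at random. A probe at an eigenvalue only reports that fact. All other computation is free.
\end{defn}

We stack the two solutions of a probe into one vector:
$$v(s)=\begin{pmatrix}x(s)\\ y(s)\end{pmatrix}=\sum_k\frac{u_k}{\lambda_k-s},\qquad u_k=\begin{pmatrix}P_kb\\ P_k^Tc\end{pmatrix}.$$

\begin{lem}\label{weights}
For a system in ${\cal S}(\kappa,K)$ there are numbers $a_k\ge0$ such that, for all complex $f_k$,
\begin{equation}\label{riesz}
\sum_k a_k|f_k|^2\le\Big\|\sum_k f_ku_k\Big\|^2\le\kappa^2\sum_k a_k|f_k|^2 .
\end{equation}
Moreover, $\sum_k a_k/\rho(\lambda_k)\le2K\tau$, and $a_k\ge2\tau\rho(\lambda_k)/\kappa^2$ if $\lambda_k$ is dominant.
\end{lem}
\begin{pf}
Take $a_k=\|V^{-1}P_kb\|^2/\|V^{-1}\|^2+\|V^TP_k^Tc\|^2/\|V\|^2$. The vectors $V^{-1}P_kb$ have disjoint supports, and so do the vectors $V^TP_k^Tc$. This gives (\ref{riesz}). In particular $a_k\le\|u_k\|^2\le\kappa^2a_k$. The remaining claims follow from $\mu\le K\tau$ and $\|u_k\|^2\ge2|R_k|$.
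\qed\end{pf}

For a stable system, take $f_k=e^{\lambda_kt}$ in (\ref{riesz}) and integrate over $t>0$. This shows that $\mu$ is at most $\kappa^2$ times the sum of the traces of the controllability and observability Gramians.

Let
$$L=\left\lceil\log_2\big(8\kappa^2\sqrt K\,\Omega/\delta\big)\right\rceil .$$
For $j=1:L$, divide ${\cal W}$ into $4^j$ closed squares of side $r=2^{1-j}\Omega$, the squares of level $j$. For such a square $B$, with center $z_B$ and side $r$, put
$$\rho(B)=\min_{z\in B}\rho(z),\qquad \theta(B)=\frac{\tau\rho(B)}{2\kappa^2},\qquad W(B)=\sum_k\frac{a_k\,r^2}{r^2+|\lambda_k-z_B|^2}.$$

\begin{defn}[RDPS]
The Randomized Dominant Pole Search tests a square $B$ by probing at a uniformly random $s\in B$. The square passes if
\begin{equation}\label{test}
r^2\|v(s)\|^2\ge\theta(B).
\end{equation}
The search first tests the four squares of level 1. When a square of level less than $L$ passes, its four subsquares are tested. When a square of level $L$ passes, its shift $s$ is put in the list.
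\end{defn}

\begin{lem}\label{correct}
Let $s\in B$ not be an eigenvalue. If $B$ contains a dominant pole, then (\ref{test}) holds. If $B$ has level $L$ and (\ref{test}) holds, then $s$ is within $\delta$ of an eigenvalue.
\end{lem}
\begin{pf}
If $\lambda_k\in B$ is dominant, then $|\lambda_k-s|^2\le2r^2$, and Lemma~\ref{weights} gives $r^2\|v(s)\|^2\ge a_k/2\ge\theta(B)$.

At level $L$ we have $r\le\delta/(4\kappa^2\sqrt K)$, and $r\le\delta\le\rho(B)$. Suppose that $|\lambda_k-s|>\delta$ for all $k$. Since $\rho(\lambda_k)\le\rho(B)+r+|\lambda_k-s|$, we get $\rho(\lambda_k)/|\lambda_k-s|^2\le3\rho(B)/\delta^2$. Hence, by Lemma~\ref{weights},
$$r^2\|v(s)\|^2\le6\kappa^2K\tau\rho(B)\,r^2/\delta^2\le\tfrac34\,\theta(B),$$
and (\ref{test}) fails.
\qed\end{pf}

The next lemma bounds the number of squares that pass. The square root comes from the squares that touch the imaginary axis. There are few of them when $r$ is large, and they carry little energy when $r$ is small.

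\begin{lem}\label{count}
For every $\Gamma>0$, the sum over the squares of all levels satisfies
$$\sum_B\min\Big\{1,\frac{\Gamma\,W(B)}{\tau\rho(B)}\Big\}\le C\big(\Gamma KL^2+\sqrt{\Gamma KQ}\,\big).$$
The squares of level $L$ contribute at most $C\Gamma KL$.
\end{lem}
\begin{pf}
Consider a column of squares of level $j$, whose centers have real part $x$. The value $\rho(B)$ is constant on it. Put $d_k=(r^2+(\re\lambda_k-x)^2)^{1/2}$. Comparing a sum with an integral, we find
$$\sum_{B\ {\rm in\ the\ column}}\frac{r^2}{r^2+|\lambda_k-z_B|^2}\le\frac{r^2}{d_k^2}+\frac{\pi r}{d_k}\le\frac{5r}{d_k}.$$
Also $\rho(\lambda_k)\le\rho(B)+2d_k$. Therefore
\begin{equation}\label{column}
\sum_{B\ {\rm in\ the\ column}}\frac{W(B)}{\tau\rho(B)}\le5\sum_k\frac{a_k}{\tau\rho(\lambda_k)}\Big(\frac r{d_k}+\frac{2r}{\rho(B)}\Big).
\end{equation}
There are $2^j$ columns, with spacing $r$, so for each $k$ the sum of $r/d_k$ over the columns is at most $Cj$. A column at distance $lr$ from the imaginary axis, $l\ge1$, has $r/\rho(B)\le1/l$. By Lemma~\ref{weights}, the columns that do not touch the axis thus contribute at most $C\Gamma Kj$.

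The two remaining columns contain $4\Omega/r$ squares, and for them (\ref{column}) is at most $CK(1+r/\eta)$. They contribute at most
$$C\Gamma K+C\min\{\Omega/r,\ \Gamma Kr/\eta\}.$$
As $r$ runs over a geometric progression of ratio 2, these minima add up to at most $4\sqrt{\Gamma K\Omega/\eta}$. The last claim holds because $r\le\eta$ at level $L$.
\qed\end{pf}

\begin{prop}[RDPS misses no dominant pole]\label{rdps}
On every system of order $n$ in ${\cal S}(\kappa,K)$, RDPS returns a correct list with probability one. With $\ell=L+\log n$, the expected length of the list is at most $C\kappa^4KL\ell$, and the expected number of probes is at most
$$C\big(\kappa^4KL^2\ell+\kappa^2\sqrt{KQ\ell}\,\big).$$
\end{prop}
\begin{pf}
Correctness follows from Lemma~\ref{correct}. Imagine that a shift has been drawn in advance in every square. The number of probes is at most $4$ plus four times the number of squares that satisfy (\ref{test}).

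Let $\varepsilon=2^{-L}/\sqrt n$, and let ${\cal E}$ be the event that the shift $s\in B$ is at distance at least $\varepsilon r$ from the spectrum. It fails with probability at most $\pi4^{-L}$. For each $k$,
$$\E\Big[\frac{r^2}{|\lambda_k-s|^2}\,1_{\cal E}\Big]\le C\ell\,\frac{r^2}{r^2+|\lambda_k-z_B|^2}.$$
Indeed, if $|\lambda_k-z_B|\ge2r$, then $|\lambda_k-s|\ge|\lambda_k-z_B|/2$. Otherwise the left side is at most the integral of $|w|^{-2}$ over $\varepsilon r\le|w|\le3r$, which is $2\pi\log(3/\varepsilon)$. By (\ref{riesz}) and Markov's inequality, $B$ passes with probability at most
$$\pi4^{-L}+C\kappa^4\ell\,\frac{W(B)}{\tau\rho(B)}.$$
There are fewer than $2\cdot4^L$ squares. Now apply Lemma~\ref{count} with $\Gamma=C\kappa^4\ell$.
\qed\end{pf}

\begin{rem}
A correct list may also contain poles that are not dominant. Separated poles can be ranked with one more probe each. Suppose that $|s-\lambda_k|\le\delta$ and that the other eigenvalues are at distance at least $g\ge16\delta$ from $\lambda_k$. With $d=\sqrt{\delta g}$, the partial fractions of $h$ give
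$$|R_k+d\,h(s+d)|\le2\sqrt{\delta/g}\,\sum_j|R_j|\le2\kappa\|b\|\,\|c\|\sqrt{\delta/g}.$$
The cost of the search depends on $\delta$ only through $L$.
\end{rem}

\section{PDPS}

The factor $\log n$ above arises because $|\lambda-s|^{-2}$ is not locally integrable in the plane. It can be avoided by replacing $\|v(s)\|^2$ with the inner product of two independent probes.

Let $\sigma$ and $\sigma'$ be independent complex random variables with density $\pi^{-1}(1+|\sigma|^2)^{-2}$, which is the uniform distribution on the Riemann sphere. For a square $B$ of side $r$, put $s=z_B+r\sigma$, $s'=z_B+r\sigma'$ and
$$T(B)=r^2\sqrt{(1+|\sigma|^2)(1+|\sigma'|^2)}\ \big|v(s')^*v(s)\big| .$$

\begin{lem}\label{pair}
There is an absolute constant $C_0$ such that
$$\E\,T(B)\ge W(B)\qquad\mbox{and}\qquad\big(\E\,T(B)^{3/2}\big)^{2/3}\le C_0\kappa^2W(B).$$
\end{lem}
\begin{pf}
Let $w_k=(\lambda_k-z_B)/r$. Then $rv(s)=\sum_ku_k/(w_k-\sigma)$ and $W=W(B)=\sum_ka_k/(1+|w_k|^2)$. The mean of $1/(w-\sigma)$ over a circle $|\sigma|=t$ is $1/w$ if $t<|w|$ and $0$ if $t>|w|$. This gives two instances of the Cauchy--Pompeiu formula:
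$$\E\,\frac1{w-\sigma}=\frac{\bar w}{1+|w|^2},\qquad\E\,\frac\sigma{w-\sigma}=\frac{-1}{1+|w|^2}.$$
Since $|1+\sigma\bar\sigma'|^2\le(1+|\sigma|^2)(1+|\sigma'|^2)$, independence and (\ref{riesz}) yield
$$\E\,T(B)\ge\|\E\,rv(s)\|^2+\|\E\,\sigma rv(s)\|^2\ge\sum_ka_k\frac{|w_k|^2+1}{(1+|w_k|^2)^2}=W .$$

For the upper bound write $\sqrt{1+|\sigma|^2}\,rv(s)=\sum_kf_k(\sigma)\tilde u_k$, where
$$\tilde u_k=\frac{u_k}{\sqrt{1+|w_k|^2}},\qquad f_k(\sigma)=\frac{\sqrt{(1+|\sigma|^2)(1+|w_k|^2)}}{w_k-\sigma}.$$
The number $1/|f_k(\sigma)|\le1$ is the chordal distance from $\sigma$ to $w_k$. By rotation of the sphere its law is the same as for $w_k=0$, so $\Prob(|f_k|\ge t)=t^{-2}$ for $t\ge1$. For $l\ge0$, let $f_{kl}$ equal $f_k$ where $2^l\le|f_k|<2^{l+1}$ and zero elsewhere, and put $v_l(\sigma)=\sum_kf_{kl}(\sigma)\tilde u_k$. Then
$$\E|f_{kl}|^2\le4,\qquad\|f_{kl}\|_{L^{3/2}}\le2\cdot2^{-l/3},\qquad\E\|v_l\|^2\le4\kappa^2W,$$
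the last by (\ref{riesz}). For a fixed vector $g$, choosing unimodular coefficients of the $\tilde u_k$ in (\ref{riesz}) shows that $\sum_k|g^*\tilde u_k|\le\kappa\sqrt W\|g\|$. By Minkowski's inequality,
$$\|g^*v_l(\sigma)\|_{L^{3/2}}\le2\cdot2^{-l/3}\kappa\sqrt W\,\|g\| .$$
We apply this conditionally on $\sigma'$, with $g=v_{l'}(\sigma')$, and then with the two variables exchanged. The result is
$$\|v_{l'}(\sigma')^*v_l(\sigma)\|_{L^{3/2}}\le4\kappa^2W\,2^{-\max\{l,l'\}/3}.$$
Summing over $l,l'\ge0$ proves the claim with $C_0=4\sum_l(2l+1)2^{-l/3}$.
\qed\end{pf}

\begin{defn}[PDPS]
Let $0<\beta\le1/3$ and $M=\lceil384\,C_0^3\kappa^6\log(KL/\beta)\rceil$. The Paired Dominant Pole Search subdivides as RDPS does, but a square passes if the mean of $M$ independent copies of $T(B)$ is at least $\theta(B)$. When a square of level $L$ passes, a uniformly random $s\in B$ is probed, and it is put in the list if (\ref{test}) holds.
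\end{defn}

\begin{prop}[The cost of PDPS does not depend on the order]\label{pdps}
On every system in ${\cal S}(\kappa,K)$, PDPS returns a correct list with probability at least $1-\beta$. The expected length of the list is at most $C\kappa^4KL$, and the expected number of probes is at most
$$C\kappa^{10}\big(KL^2+\sqrt{KQ}\,\big)\log(KL/\beta).$$
\end{prop}
\begin{pf}
By Lemma~\ref{pair} and Markov's inequality, a square passes with probability at most $2C_0\kappa^4W(B)/(\tau\rho(B))$. Each tested square costs at most $2M+1$ probes. So both bounds follow from Lemma~\ref{count} with $\Gamma=2C_0\kappa^4$.

Suppose that $B$ contains a dominant pole $\lambda_k$. Then $W=W(B)\ge\frac23a_k\ge2\theta(B)$. Let $t=16C_0^3\kappa^6W$ and $T'=\min\{T(B),t\}$. By Lemma~\ref{pair},
$$\E\,T'\ge W-t^{-1/2}\,\E\,T(B)^{3/2}\ge\tfrac34W .$$
If $B$ fails, the mean of $M$ independent copies of $T'$ is below $W/2\le\frac23\E\,T'$. By Chernoff's bound this has probability at most $\exp(-M\,\E T'/(18t))\le\beta/(KL)$. There are at most $K$ dominant poles, and each lies in a nested chain of $L$ squares. So all these squares pass with probability at least $1-\beta$. Lemma~\ref{correct} then shows that the list is correct.
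\qed\end{pf}

\section{Lower bounds}

\subsection{Deterministic shifts}

The following result applies to DPA, DPSE and DDPSE, with any deterministic rule for initial shifts and restarts that uses only the information available to a method.

\begin{prop}[Deterministic methods need $n$ probes at small tolerances]\label{det}
Let $\kappa>1$ and $K\ge2$. A deterministic method that returns a correct list on every system of order $n$ in ${\cal S}(\kappa,K)$ makes at least $\min\{n,\lfloor(\Omega/(16\delta))^2\rfloor\}$ probes on one of them.
\end{prop}
\begin{pf}
Call this number $m+1$, and suppose that $m$ probes always suffice. The rectangle $-\Omega<\re z<-2\Omega/3$, $|\im z|<\Omega$ contains $2m+2$ points at mutual distances at least $9\delta$, which we call candidates. Let $e_0,\dots,e_{n-1}$ be the canonical vectors, $t=1.1\,\tau\Omega$ and $b=c=\sqrt t\,e_0$. We may assume that the shifts $s_1,s_2,\dots$ are distinct. For a candidate $d$ and positive numbers $\varepsilon_j$, let
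$$A_l(d)=\begin{pmatrix}d&\varepsilon_1&\cdots&\varepsilon_l\\ \varepsilon_1&s_1&&\\ \vdots&&\ddots&\\ \varepsilon_l&&&s_l\end{pmatrix}.$$
For $j\le l$ we have $\det(A_l(d)-s_jI)=-\varepsilon_j^2\prod_{k\ne j}(s_k-s_j)\ne0$ and $(A_l(d)-s_jI)e_j=\varepsilon_je_0$. Thus the answer to the $j$th probe is $x(s_j)=y(s_j)=\sqrt t\,e_j/\varepsilon_j$, whatever $d$ and the later $\varepsilon_k$ may be.

We choose the $\varepsilon_l$ one at a time, discarding at most one candidate at each step, so that every remaining $d$ has these properties:
\begin{itemize}
\item $A_l(d)$ has simple eigenvalues, eigenvector condition number less than $\kappa$, and $\mu<2\tau$;
\item one eigenvalue is interior to ${\cal W}$, has dominance greater than $\tau$, and is at distance less than $\delta$ from $d$;
\item every other eigenvalue is at distance less than $\delta$ from one of $s_1,\dots,s_l$.
\end{itemize}
They hold for $l=0$, since $1.1\,\tau\le t/\rho(d)\le1.65\,\tau$. When $s_{l+1}$ is announced, $\det(A_l(d)-s_{l+1}I)$ is a nonconstant affine function of $d$, and we discard its zero if that is a candidate. With $\varepsilon_{l+1}=0$ the properties then hold for $A_{l+1}(d)$. They are open conditions and there are finitely many candidates, so they hold for some $\varepsilon_{l+1}>0$.

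To reach order $n$, append a diagonal block $\nu I$, where $\nu<-3\Omega$ is not a shift. At each stage the answers are those of a system in ${\cal S}(\kappa,K)$, so the method stops after at most $m$ probes. At least $m+2$ candidates remain, and they all produce the same list. One of them, $d$, is farther than $4\delta$ from every shift. Correctness for $d$ puts a point of the list within $2\delta$ of $d$. For any other remaining candidate, that point is farther than $\delta$ from the spectrum, a contradiction.
\qed\end{pf}

If all the shifts lie in the open left half-plane, stability can be added to the properties maintained in this proof. Otherwise these systems may have weak unstable poles.

\subsection{Random shifts}

We now give the method more information. Shifts may be repeated and may equal $\infty$. After probes at $s_1,\dots,s_l$, the method receives $f(A)b$ and $f(A^T)c$ for every rational function $f$ whose poles, with multiplicity, are among $s_1,\dots,s_l$. This includes every two-sided rational Krylov method started from $b$ and $c$.

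\begin{prop}[PDPS is optimal up to logarithmic factors]\label{lower}
For every $\kappa>1$ there is a constant $C_\kappa$ with the following property. Let $K\ge2$, $KQ\ge C_\kappa$, $\delta<\eta/(6K)$ and $n\ge K+\sqrt{KQ}$. Suppose that a method returns a correct list with probability at least $2/3$ on every stable system of order $n$ in ${\cal S}(\kappa,K)$. Then, on one of these systems, its expected number of probes is at least
$$\frac{K+\sqrt{KQ}}{C_\kappa\log^{3/2}(KQ)} .$$
\end{prop}

The proof places a dominant pole between the imaginary axis and a row of $N$ other poles, whose residues and eigenvectors are slightly random. Until about $N/\log N$ probes have been made, the effect of the dominant pole can usually be reproduced exactly by a small change of those random data. We need four lemmas.

\begin{lem}\label{peak}
For every $w\in\C\setminus\{1\}$ there is a polynomial $p_w$, of degree at most $C(1+1/|w-1|)$, such that $p_w(1)=1$, $p_w(w)=0$ and $|p_w(z)|\le1$ for $|z|\le1$.
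\end{lem}
\begin{pf}
Take $p_0(z)=z$. Otherwise write $w=e^{x+iy}$ with $|y|\le\pi$. The function $t_k(z)=(2-z^k-z^{-k})/4$ vanishes at 1 and maps the unit circle into $[0,1]$. We choose $k$ and $u\in\{t_k,t_k^2\}$ so that $\re u(w)\ge1/2$.

If $|y|>\min\{|x|,1\}/10$, take $k=\lceil\pi/(2|y|)\rceil$ and $u=t_k$. Then $\cos ky\le0$, so $\re u(w)=(1-\cosh kx\,\cos ky)/2\ge1/2$.

Otherwise take $k=\lceil2/|x|\rceil$ and $u=t_k^2$, so that $u(w)=\sinh^4(k(x+iy)/2)$. Here $k|x|/2\ge1$ and $k|y|/2\le0.15$. The hyperbolic sine has modulus greater than 1, and its angle with the real axis is at most $\arctan(\tan0.15/\tanh1)<\pi/12$. So again $\re u(w)\ge1/2$.

In both cases $k\le C/\min\{1,|x+iy|\}\le C(1+1/|w-1|)$. Put $p_w(z)=z^{2k}(1-u(z)/u(w))$. For $0\le t\le1$ we have $|u(w)-t|\le|u(w)|$. Thus $|p_w|\le1$ on the unit circle, and hence in the disk.
\qed\end{pf}

Let $N\ge6$, $\zeta=e^{2\pi i/N}$, $r_0=1+1/N$ and $z_q=r_0\zeta^q$. Indices are taken modulo $N$, and $|j-q|$ is the cyclic distance. Let $w_1,\dots,w_m\in\C\cup\{\infty\}$ be a list that contains no power of $\zeta$. The \emph{load} of the index $q$ is
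$$\sum_{l=1}^m\Big(1+\frac1{|w_l-z_q|}\Big)\in[0,\infty].$$
We say that $q$ is \emph{overloaded} if its load exceeds $\varepsilon_0N$, where $\varepsilon_0\in(0,1)$ is an absolute constant chosen in the next proof.

\begin{lem}\label{quad}
At most $Cm\log N$ indices are overloaded. If $q$ is not overloaded, there are numbers $\alpha_j$, with $|\alpha_j|\le C(1+|j-q|)^{-3}$, such that
$$f(z_q)=\sum_{j=1}^N\alpha_jf(\zeta^j)$$
for every rational $f$ whose poles, with multiplicity, are among $w_1,w_1,\dots,w_m,w_m$.
\end{lem}
\begin{pf}
For every $w$ we have $\sum_q\min\{N,1+1/|w-z_q|\}\le CN\log N$. An overloaded index remains so when each term of its load is truncated at $N$. This gives the first claim.

Suppose that $q$ is not overloaded, and let $p(z)=\prod p_{w_l/z_q}(z/z_q)^2$, the product being over the finite $w_l$. Then $p(z_q)=1$ and $|p(\zeta^j)|\le1$. Moreover, $pf$ is a polynomial whose degree is at most $C$ times the load. We fix $\varepsilon_0$ so that this degree is at most $N/2$. With $d=\lfloor N/6\rfloor$, let
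$$g(z)=\Big(\frac1d\sum_{k=0}^{d-1}(z/z_q)^k\Big)^3 .$$
Then $\deg g<N/2$, $g(z_q)=1$, and
$$|g(\zeta^j)|\le\Big(\frac2{d\,|1-\zeta^j/z_q|}\Big)^3\le C(1+|j-q|)^{-3}.$$
The polynomial $gpf$ has degree less than $N$, so it equals its Lagrange interpolant at the points $\zeta^j$. The Lagrange basis $l_j(z)=N^{-1}\sum_{k<N}(z\zeta^{-j})^k$ satisfies $|l_j(z_q)|\le r_0^N\le e$. Take $\alpha_j=g(\zeta^j)p(\zeta^j)l_j(z_q)$.
\qed\end{pf}

The next lemma lets us prescribe independently the residues and the inner products among the right and among the left modal vectors.

\begin{lem}\label{real}
For every $\kappa>1$ there is $\gamma\in(0,1/3]$ with the following property. Let $D={\rm diag}(\nu_1,\dots,\nu_p)$ have distinct entries, let $t_1,\dots,t_p>0$, and let $n\ge2p$. Let $H,H'$ be Hermitian and $Z$ diagonal, all of order $p$, with
\begin{equation}\label{close}
\|H-I\|,\quad\|H'-I\|,\quad\|Z-(1-\gamma)I\|\ \le\ \gamma/4 .
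\end{equation}
Then there are $X,Y\in\C^{n\times p}$ with $X^*X=H$, $Y^*Y=H'$ and $Y^TX=Z$. For any such pair, the system
$$A=XDZ^{-1}Y^T+\nu_1(I-XZ^{-1}Y^T),\quad b=\sum_j\sqrt{t_j}\,Xe_j,\quad c=\sum_j\sqrt{t_j}\,Ye_j$$
has spectrum $\{\nu_1,\dots,\nu_p\}$ and eigenvector condition number at most $\kappa$. For functions $f,g$ on the spectrum,
\begin{equation}\label{data}
\begin{aligned}
(g(A)b)^*f(A)b&=\sum_{j,k}\sqrt{t_jt_k}\ \overline{g(\nu_j)}\,H_{jk}\,f(\nu_k),\\
(g(A^T)c)^*f(A^T)c&=\sum_{j,k}\sqrt{t_jt_k}\ \overline{g(\nu_j)}\,H'_{jk}\,f(\nu_k),\\
(g(A^T)c)^Tf(A)b&=\sum_jt_jZ_{jj}\,g(\nu_j)f(\nu_j).
\end{aligned}
\end{equation}
In particular, $\|P_jb\|^2=t_jH_{jj}$, $\|P_j^Tc\|^2=t_jH'_{jj}$ and $R_j=t_jZ_{jj}$.
\end{lem}
\begin{pf}
The Hermitian matrix $\left(\begin{smallmatrix}H&Z^*\\ Z&\overline{H'}\end{smallmatrix}\right)$ has eigenvalues at least $\gamma/2$. So it is the Gram matrix of the columns of some $(X\ \ \bar Y)\in\C^{n\times2p}$. We have $AX=XD$ and $A^TY=YD$, which give (\ref{data}).

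Let the columns of $X_0$ be an orthonormal basis of $\ker Y^T$. Then $AX_0=\nu_1X_0$, and
$$\|X_0^*X\|\le\|X-\bar Y\|=\|H+\overline{H'}-Z-Z^*\|^{1/2}\le\sqrt{3\gamma}.$$
Hence $V=(X\ \ X_0)$ satisfies $\|V^*V-I\|\le\gamma/4+\sqrt{3\gamma}$. For small $\gamma$ it is an eigenvector matrix with condition number at most $\kappa$.
\qed\end{pf}

The last lemma is a form of the chain rule for relative entropy. The vector $\Delta$ in it may depend on the run.

\begin{lem}\label{gauss}
Let $\xi$ be a standard Gaussian vector in $\R^d$. A randomized procedure adaptively chooses a bounded number of pairs $(\phi_l,\beta_l)\in\R^d\times\R$. After each choice it observes $\phi_l^T\xi$ in one experiment, and $\phi_l^T\xi+\beta_l$ in another. Suppose that for every possible run there is a vector $\Delta$, with $\|\Delta\|\le\varepsilon$, such that $\phi_l^T\Delta=\beta_l$ for all $l$. Then the probabilities of any event in the two experiments differ by at most $\varepsilon/2$.
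\end{lem}
\begin{pf}
Fix the internal randomness. Orthonormalize the $\phi_l$ as they come, applying the same linear operations to the $\beta_l$ and to the observations. A dependent $\phi_l$ yields the pair $(0,0)$, because $\Delta$ exists, and can be dropped. Given the past, each observation is now $N(0,1)$ in the first experiment and $N(\beta_l,1)$ in the second. By Bessel's inequality, $\sum_l\beta_l^2\le\varepsilon^2$ on every run. So the relative entropy is at most $\varepsilon^2/2$, and Pinsker's inequality gives the claim.
\qed\end{pf}

\begin{pf}[of Proposition~\ref{lower}]
Take $\gamma$ from Lemma~\ref{real}. We use a large constant $C_1$, and then a small constant $\varepsilon_1$, both depending only on $\kappa$. Put
$$N=\left\lfloor\varepsilon_1\frac{K+\sqrt{KQ}}{\sqrt{\log(KQ)}}\right\rfloor .$$
If $C_\kappa$ is large, then $N$ is large, $N\le KQ$ and $2N+2\le n$.

\medskip\noindent\emph{The poles.}
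Let $\psi(z)=-\eta+\Omega(z-r_0)/(z+r_0)$, and put
$$\nu_j=\psi(\zeta^j)\quad(j=1:N),\qquad\lambda^{(q)}=\psi(z_q)=-\eta+i\,\Omega\tan\frac{\pi q}N\quad(|q|\le N/4).$$
Then $\lambda^{(q)}\in{\cal W}$, and
$$\re\nu_j=-\eta-\Omega\,\frac{r_0^2-1}{|\zeta^j+r_0|^2}\le-\eta-\frac\Omega{3N}.$$
In particular $|\lambda^{(q)}-\nu_j|\ge\eta/(3K)>2\delta$.

\medskip\noindent\emph{The systems.}
Define matrices of order $N$ by
$$(H-I)_{jk}=\frac{\sigma\,G_{jk}}{(1+|j-k|)^2},\qquad(H'-I)_{jk}=\frac{\sigma\,G'_{jk}}{(1+|j-k|)^2},\qquad Z_{jj}=1-\gamma+\sigma G''_j .$$
Here $G,G'$ are Hermitian and $G''\in\C^N$. Their $2N^2+2N$ real parameters form a standard Gaussian vector $\xi$. With probability at least $0.99$, all coordinates of $\xi$ have modulus at most $C\sqrt{\log N}$, and we then call $\xi$ good. Bounding norms by row sums, we can fix $\sigma=\gamma/(C\sqrt{\log N})$ so that (\ref{close}) holds for good $\xi$. Let
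$$t_*=\frac{\tau\eta}{1-\gamma},\qquad t=C_1t_*\sqrt{\log N}.$$

For good $\xi$, the \emph{null system} is given by Lemma~\ref{real}, with poles $\nu_1,\dots,\nu_N$ and all weights equal to $t$. \emph{System $q$} has the additional pole $\lambda^{(q)}$, with weight $t_*$, and uses the matrices $H\oplus1$, $H'\oplus1$ and $Z\oplus(1-\gamma)$. In both cases we replace $(X\ \ \bar Y)$ by $U(X\ \ \bar Y)$, where $U$ is an independent Haar-distributed unitary matrix of order $n$.

The pole $\lambda^{(q)}$ has residue $\tau\eta$, so it is dominant. It contributes $t_*/\eta\le3K\tau/4$ to $\mu$. The poles $\nu_j$ contribute at most
$$\frac{2Nt}{\eta+\Omega/(3N)}\le CC_1\tau\sqrt{\log N}\,\min\{N,N^2/Q\}\le CC_1\varepsilon_1K\tau,$$
which is at most $K\tau/4$ for small $\varepsilon_1$. So all these systems are stable and belong to ${\cal S}(\kappa,K)$.

\medskip\noindent\emph{Reduction to inner products.}
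A probe at some $\nu_j$ has the same answer for all the systems, and we disregard it. Any other probe off the spectrum adds one function $f$ to a basis of the available rational functions, starting from $f=1$. It reveals the two vectors $f(A)b$ and $\overline{f(A^T)c}$. Each of them is $U$ times a vector determined by $\xi$ and $f$. The inner products among all revealed vectors are the numbers (\ref{data}) and their conjugates.

Given $\xi$ and the past, $U$ is known on the preimage of the span of the revealed vectors, and it is a Haar-distributed isometry between the orthogonal complements. So the inner products determine the projection of a new vector on that span and the length of the remainder, while the direction of the remainder is uniform in the orthogonal complement. The method can therefore be run by a simulator that sees only the numbers (\ref{data}) and draws these directions itself. The simulator is the same for all the systems.

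The right-hand sides of (\ref{data}) make sense for every $\xi$, good or not. We let the simulator halt if no vectors have the inner products that it receives. For good $\xi$ its run has the same law as the true run.

\medskip\noindent\emph{Hiding the dominant pole.}
The real and imaginary parts of (\ref{data}) are known affine functions of $\xi$. In passing from the null system to system $q$, the three expressions increase by
$$t_*\overline{g(\lambda^{(q)})}f(\lambda^{(q)}),\qquad t_*\overline{g(\lambda^{(q)})}f(\lambda^{(q)}),\qquad t_*(1-\gamma)g(\lambda^{(q)})f(\lambda^{(q)}).$$
Suppose that $q$ is not overloaded by the points $w_l=\psi^{-1}(s_l)$ of a run. Apply Lemma~\ref{quad} to $f\circ\psi$, $g\circ\psi$ and their product. It shows that the same increases, for all $f,g$ of the run at once, result from adding
$$\frac{t_*}t\,\bar\alpha_j\alpha_k\ \mbox{ to $H_{jk}$ and $H'_{jk}$},\qquad\mbox{and}\qquad\frac{t_*}t(1-\gamma)\alpha_j\ \mbox{ to $Z_{jj}$}.$$
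This translates $\xi$ by a vector $\Delta$. Since $1+|j-k|\le(1+|j-q|)(1+|k-q|)$,
$$\|\Delta\|^2\le\frac{t_*^2}{t^2\sigma^2}\Big[2\Big(\sum_j|\alpha_j|^2(1+|j-q|)^4\Big)^2+\sum_j|\alpha_j|^2\Big]\le\frac C{C_1^2\gamma^2}.$$
We fix $C_1$ so that $\|\Delta\|\le1/10$.

\medskip\noindent\emph{End of the proof.}
By Lemma~\ref{quad}, there is an integer $m\ge N/(C\log N)$ such that $m$ probes overload at most a tenth of the indices $|q|\le N/4$. Suppose that the expected number of probes is at most $m/20$ on each of our systems. Let ${\cal A}_q$ be the event that the simulated method finishes within $m$ probes, does not overload $q$, and lists no point within $\delta$ of $\lambda^{(q)}$.

With the null data, the method finishes within $m$ probes and lists only points within $\delta$ of the $\nu_j$ with probability at least $0.99\,(2/3-1/20)>0.6$. In that case ${\cal A}_q$ holds for at least nine tenths of the indices. So for some $q$ the event ${\cal A}_q$ has probability at least $0.54$.

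Fix this $q$. Halt the simulator before any probe that would overload $q$ or be the $(m+1)$st. This does not affect ${\cal A}_q$, and it prevents a probe at $\lambda^{(q)}$. Lemma~\ref{gauss} now applies with $\varepsilon=1/10$. Hence ${\cal A}_q$ has probability at least $0.49$ with the data of system $q$. But for that system ${\cal A}_q$ requires either a bad $\xi$ or an incorrect list, which has probability at most $0.01+1/3$. This is a contradiction, so the expected number of probes exceeds $m/20$ on one of the systems. The definitions of $m$ and $N$ give the stated bound.
\qed\end{pf}

\begin{rem}
The same bound holds for real systems, with other constants. The system $(A\oplus\bar A,(b,\bar b),(c,\bar c))$ is unitarily equivalent to a real one, and it has twice the order and twice the energy. A probe of it at $s$ amounts to probes of $(A,b,c)$ at $s$ and $\bar s$. Since the set of the $\nu_j$ is closed under conjugation, the proof applies when $K\ge4$ and $n\ge2(K+\sqrt{KQ})$ is even.
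\end{rem}

\subsection{Conclusions}

For systems with well-conditioned eigenvectors, the linear solves that DPSE already performs suffice to find every dominant pole in a window, at a cost that does not grow with the order. By Propositions~\ref{pdps} and \ref{lower}, the optimal cost for fixed $\kappa>1$, large order and small tolerance is $K+\sqrt{KQ}$ probes, up to logarithmic factors. Thus light damping costs about the square root of the length of a frequency sweep. By Proposition~\ref{det}, no deterministic choice of shifts achieves this on the whole class.

Our bounds concern exact arithmetic, and we report no experiments. The powers of $\kappa$ have not been optimized, and they make the upper bounds weak for strongly nonnormal matrices. The lower bounds leave open the case $\kappa=1$, as well as methods that use arbitrary right-hand sides or the entries of the Jacobian.

\begin{thebibliography}{99}

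\bibitem{bgs} {\sc J. Banks, J. Garza-Vargas and N. Srivastava}, {\it Global convergence of Hessenberg shifted QR III: approximate Ritz values via shifted inverse iteration}, arXiv:2205.06804, 2022.

\bibitem{b08} {\sc L. H. Bezerra}, {\it An eigenvalue method for calculating dominant poles of a transfer function}, Appl. Math. Lett., vol. 21, no. 3, pp. 244--247, 2008.

\bibitem{b16} {\sc L. H. Bezerra}, {\it Fixed-point methods on small-signal stability analysis}, arXiv preprint, May 2016.

\bibitem{rim} {\sc R. Huang, A. A. Struthers, J. Sun and R. Zhang}, {\it Recursive integral method for transmission eigenvalues}, arXiv:1503.04741, 2015.

\bibitem{km} {\sc E. Kushilevitz and Y. Mansour}, {\it Learning decision trees using the Fourier spectrum}, SIAM J. Comput., vol. 22, no. 6, pp. 1331--1348, 1993.

\bibitem{dpse} {\sc N. Martins}, {\it The Dominant Pole Spectrum Eigensolver}, IEEE Trans. Power Syst., vol. 12, no. 1, pp. 245--254, 1997.

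\bibitem{dpa} {\sc N. Martins, L. T. G. Lima and H. J. P. Pinto}, {\it Computing dominant poles of power system transfer functions}, IEEE Trans. Power Syst., vol. 11, no. 1, pp. 162--170, 1996.

\bibitem{mengi} {\sc E. Mengi}, {\it Large-scale estimation of dominant poles of a transfer function by an interpolatory framework}, arXiv:2107.08286, 2021.

\bibitem{ny} {\sc A. S. Nemirovsky and D. B. Yudin}, {\it Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{rm} {\sc J. Rommes and N. Martins}, {\it Efficient computation of transfer function dominant poles using subspace acceleration}, IEEE Trans. Power Syst., vol. 21, no. 3, pp. 1218--1226, 2006.

\bibitem{rs} {\sc J. Rommes and G. L. G. Sleijpen}, {\it Convergence of the dominant pole algorithm and Rayleigh quotient iteration}, SIAM J. Matrix Anal. Appl., vol. 30, no. 1, pp. 346--363, 2008.

\bibitem{sn} {\sc N. Shao and Y. Nakatsukasa}, {\it Convergence analysis of a nonlinear eigensolver based on rational approximation of the resolvent}, arXiv:2607.10377, 2026.

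\bibitem{ser} {\sc M. Simchowitz, A. El Alaoui and B. Recht}, {\it Tight query complexity lower bounds for PCA via finite sample deformed Wigner law}, Proc. 50th ACM Symposium on Theory of Computing, 2018.

\bibitem{weyl} {\sc H. Weyl}, {\it Randbemerkungen zu Hauptproblemen der Mathematik}, Math. Z., vol. 20, pp. 131--150, 1924.

\end{thebibliography}
\end{document}
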